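# THE CENSORED ACCELERATED FAILURE TIME MODEL WITH MISSING DATA AND UNKNOWN WEIGHTS

Claude

*Autonomous unpublished manuscript*

Rank estimators for case-cohort and other two-phase studies use sampling weights that are known or estimated from the cohort. We show that the semiparametric accelerated failure time model can be fitted from the complete cases alone, when the rule that selected them from the observed times, failure indicators and finitely many strata is entirely unknown. We assume bounded covariates, censoring independent of the covariates within strata, and a time window in which both failures and censored subjects are sampled and the error hazard is smooth and increasing. Normal errors and a single binary covariate are allowed. We prove a finite-sample error bound that depends on the selection rule only through the gaps between sampled times. For well-spread samples of size $n$ and event rate $\gamma$, the minimax rate for the coefficients of the missing covariates is $\min\{1,1/(\gamma\sqrt n)\}$. One estimator attains it without knowing $\gamma$, uniformly over a parameter set that contains the null. For i.i.d. samples with a nonzero effect, and under further regularity conditions, we construct an estimator that attains the semiparametric information bound. No smoothness of the weights is required.

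## 1. Introduction

Let $T$ and $C$ be a failure time and a censoring time on the logarithmic or another known scale. Put $Y=\min(T,C)$ and $\Delta=1(T\le C)$, and consider the model

$$T=\theta_0^\top Z+e,\tag{1.1}$$

where the law of $e$ is unspecified. In a two-phase study, part of $Z$ is measured only on subjects chosen according to $(Y,\Delta)$ and a stratum variable $V$.

Nan, Kalbfleisch and Yu [14] developed the asymptotic theory of rank estimators for (1.1) with outcome-dependent weights, either known or fitted by a parametric model. Kong and Cai [11] treated subcohorts drawn by simple random sampling. Steingrimsson and Strawderman [18] derived the information bound and proposed augmented estimators, and Kang, Lu and Liu [10] studied a kernel-smoothed likelihood. These methods use the selection probabilities or the records of the unselected subjects. Neither is available when the sample comes from an unenumerated population, as with hospital series or specimen banks.

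For odds ratios and hazard ratios, it is classical that case-control sampling fractions are unnecessary [15, 16]. We ask whether the same is true of the time ratios in (1.1), when selection may depend on the follow-up time in an arbitrary way.

The closest results concern response-selective sampling. Conditioning on order statistics removes an unknown selection function when the regression model is parametric [9, 12]; see also [3]. With an unknown error law, Chen, Lin, Yao and Zhou [4] estimate the direction of $\theta_0$ by maximum rank correlation, but not its length. Zhang et al. [22] give identifiability conditions for additive noise models under outcome-dependent selection. Without censoring, the length of $\theta_0$ is not identified when the errors are normal (Section 4.2).

Censored subjects change this picture. The covariate distribution of survivors drifts as high-risk subjects fail, and the speed of the drift reveals the absolute hazard. We turn this into a Lipschitz stability inequality for $\theta$. For the coefficients of the missing covariates, the inequality remains valid at the null, although the hazard is not identified there. Three results follow, under the conditions of Section 3.

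1. A minimum distance estimator satisfies a finite-sample bound under any selection rule based on the phase-one data. The rule may be deterministic or dependent across subjects. The bound also covers the coefficients of variables used for stratification, provided that the other covariates have an effect.
2. For well-spread samples, the bound is minimax in both the sample size and the event rate.
3. For i.i.d. samples away from the null, a one-step correction is semiparametrically efficient.

We require censoring to be independent of the missing covariates within strata, which [14] does not. Section 4.3 shows that this assumption cannot simply be dropped.

Section 2 introduces the estimating function. Section 3 states the theorems, Section 4 gives examples and counterexamples, and Section 5 discusses limitations. Proofs are in Section 6.

## 2. An estimating function without sampling weights

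Let $V$ take values in a finite set $\mathcal V\subset\mathbb R$. Write $Z=(Z_1^\top,Z_2^\top)^\top\in\mathbb R^d$ and partition $\theta$ accordingly. Here $Z_2=z_2(V)$ is determined by the stratum and may be absent, while $Z_1$ contains all other covariates. Put $U=(Y,\Delta,V)$ and $X=(U,Z)$, with generic values $u=(y,\delta,v)$ and $x=(u,z)$.

CONDITION (A). The error $e$ is independent of $(Z,V,C)$, and $C$ is independent of $Z_1$ given $V$.

The sample is drawn from an i.i.d. cohort in two steps. First, each member is independently *available* with a probability that may be any function of $(Z,V)$. Then subjects are chosen from the available ones by any rule, randomized or not, that depends on the cohort only through the $U$'s and the availability indicators. We retain the chosen subjects whose $Y$ lies in a fixed window $I=[\tau_0,\tau_1]$ and call them $X_1,\ldots,X_n$. Nothing else is observed. Let $\mathcal G$ be the $\sigma$-field generated by the cohort's $U$'s, the availability indicators and the randomization.

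Let $\lambda_0=\exp(\ell_0)$ be the hazard of $e$, and let $\bar\tau$ be the midpoint of $I$. With $r_\theta=y-\theta^\top z$, define

$$m_{\theta,\ell}(x)=\delta\{\ell(r_\theta)-\ell(\bar\tau)\}-\int_{\bar\tau}^{r_\theta}e^{\ell(r)}\,dr,\qquad m_0=m_{\theta_0,\ell_0}.$$

By Condition (A) and Bayes' formula, the $Z_i$ are independent given $\mathcal G$, with laws $q(\cdot\mid U_i)$, where

$$q(dz\mid u)=\exp\{m_0(u,z)-c_0(u)\}\,H_v(dz).\tag{2.1}$$

Here $H_v$ is the unknown law of $Z$ among the available members of stratum $v$, and $c_0(u)$ is a normalizing constant.

To see why (2.1) is informative, fix a stratum and let $\eta_\delta(y)$ be the mean of $q(\cdot\mid y,\delta,v)$. Differentiation gives

$$\eta_0'(y)=-\bar\lambda(y)\{\eta_1(y)-\eta_0(y)\},\tag{2.2}$$

where $\bar\lambda(y)$ is the average hazard of the survivors. This is the selection identity familiar from genetics and demography [17, 21]. Every term except $\bar\lambda$ is determined by the law of the complete cases.

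We now build an estimating function. Within each of the $2|\mathcal V|$ groups defined by $(\Delta,V)$, assign each $y\in I$ to the subject whose $Y_i$ is nearest, breaking ties by index. Let $I_i$ be the interval assigned to subject $i$, as in [8]. Define a measure $\nu_n$ and a number $\sigma_n$ by

$$\int G\,d\nu_n=\sum_{i=1}^n\int_{I_i}G(y,\Delta_i,V_i,Z_i)\,dy,\qquad \sigma_n^2=\sum_{i=1}^n|I_i|^2.$$

The measure $\nu_n$ estimates $\nu=e^{m_0-c_0}Q$. Here the restriction $Q_v$ of $Q$ to stratum $v$ is the product of Lebesgue measure on $I$, counting measure on $\{0,1\}$ and $H_v$. Thus $e^{-m_0}\nu$ is a product measure in $(u,z)$ within each stratum.

For $x=(u,z)$ and $x'=(u',z')$, put

$$W_m(x,x')=1(v=v')e^{-m(x)-m(x')},$$
$$DG(x,x')=G(u,z)+G(u',z')-G(u,z')-G(u',z).$$

For a measure $\mu$ on pairs, let $\mu^\sharp$ be its image under exchange of $z$ and $z'$. Our estimating function is the signed measure

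$$\Psi_n(m)=W_m(\nu_n\otimes\nu_n)-\{W_m(\nu_n\otimes\nu_n)\}^\sharp.\tag{2.3}$$

Define $\Psi(m)$ in the same way from $\nu$, so that $\Psi(m_0)=0$. The exchange of covariates between two subjects is the device of [9, 12]. We measure a signed measure on a Euclidean space by

$$\|\mu\|=\sup_\omega\,(1+|\omega|)^{-1/4}\Big|\int e^{i\omega^\top x}\,d\mu(x)\Big|.$$

## 3. Finite-sample and asymptotic properties

CONDITION (B). The covariate $Z$ lies in a compact set $\mathcal Z$, and $\theta_0$ lies in a compact set $\Theta$. We have $|\theta^\top z|\le L$ on $\Theta\times\mathcal Z$, where $2L<\tau_1-\tau_0$. Under each $H_v$, the covariance matrix of $Z_1$ has eigenvalues at least $1/M$. If $Z_2$ is present, the points $z_2(v)$ do not lie in an affine hyperplane.

Put $\mathcal R=[\tau_0-L,\tau_1+L]$. Let $\mathcal L(s,M)$ be the set of functions $\ell\in W^{s,\infty}(\mathcal R)$ such that

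$$\ell(\bar\tau)\le M,\qquad \ell'\ge1/M,\qquad \|\ell^{(j)}\|_\infty\le M\quad(1\le j\le s).$$

CONDITION (C). The restriction of $\ell_0$ to $\mathcal R$ belongs to $\mathcal L(s,M)$, where $M$ and the integer $s\ge3$ are given.

We call $\gamma_0=\lambda_0(\bar\tau)$ the event rate. It is of the same order as the probability that a subject alive at $\tau_0$ fails by $\tau_1$. Condition (C) places no lower bound on it.

### 3.1. Arbitrary selection rules

Let $(\tilde\theta,\tilde\ell)$ minimize $\|\Psi_n(m_{\theta,\ell})\|$ over $\Theta\times\mathcal L(s,M)$ to within $\sigma_n$. A measurable choice can be made from a countable dense subset.

THEOREM 3.1. *Assume Conditions (A)–(C), and suppose that each of the $2|\mathcal V|$ groups is represented in the sample. For every $b\ge1$, with conditional probability at least $1-e^{-b^2}$ given $\mathcal G$,*

$$|\tilde\theta_1-\theta_{01}|+|\theta_{01}|\,|\tilde\theta_2-\theta_{02}|\le \frac{C_0\,b\,\sigma_n}{\gamma_0}.\tag{3.1}$$

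*The constant $C_0$ depends only on $M,I,L,\Theta,\mathcal Z,\mathcal V$ and $z_2(\cdot)$.*

The selection rule and the censoring distribution enter (3.1) only through the observable number $\sigma_n$. No lower bound on the selection probabilities is assumed. If the sampled times in each group are well spread, then $\sigma_n$ is of order $n^{-1/2}$. In that case, neither $\gamma_0$ nor the factor $|\theta_{01}|$ can be removed.

THEOREM 3.2. *Assume Condition (B), with $M\ge2$ and $0$ interior to $\Theta$. Fix any $U_1,\ldots,U_n$ and any $\gamma\in(0,1]$, and let the $Z_i$ be independent with laws (2.1). There is a constant $c>0$, not depending on $n$, $\gamma$ or the $U_i$, such that every estimator $\check\theta$ based on $X_1,\ldots,X_n$ satisfies*

$$\sup\Pr\Big\{|\check\theta_1-\theta_{01}|\ge c\min\Big(1,\frac1{\gamma\sqrt n}\Big)\Big\}\ge\frac14 .$$

*The supremum is over $\theta_0\in\Theta$ and $\ell_0\in\mathcal L(s,M)$ with $\gamma_0=\gamma$. If $Z_2$ is present and $\theta_{01}$ is fixed at any value in a sufficiently small neighborhood of zero, then also*

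$$\sup\Pr\Big\{|\check\theta_2-\theta_{02}|\ge c\min\Big(1,\frac1{\gamma|\theta_{01}|\sqrt n}\Big)\Big\}\ge\frac14 .$$

For well-spread samples, uniformly consistent estimation of $\theta_{01}$ is therefore possible exactly when $n\gamma^2\to\infty$.

### 3.2. Efficient estimation

We now fix the true distribution and let $n\to\infty$.

CONDITION (D).

(i) The $X_i$ are i.i.d. with law $P(dx)=e^{m_0(x)}a(u)Q(dx)$, where $a$ is measurable and bounded away from zero and infinity.

(ii) The point $\theta_0$ is interior to $\Theta$, and $\theta_{01}\ne0$.

(iii) Let $t_-$ and $t_+$ be the endpoints of the support of $\theta_0^\top Z$. For some $c>0$ and $0\le\kappa<s-3$, we have $P(|\theta_0^\top Z-t_\pm|\le h)\ge ch^\kappa$ for all small $h$.

Part (i) holds under Bernoulli sampling if the selection probabilities and the censoring densities are bounded above and away from zero on $I$. Part (iii) holds with $\kappa=0$ and $s=4$ if $Z$ has finite support. It holds with $\kappa=\dim Z_1$ and $s=\kappa+4$ if, in each stratum, $Z_1$ is supported on a convex body and has a density bounded away from zero there.

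The model consists of all laws of the form (i), with $\theta$, $\ell$, $a$ and the $H_v$ unknown and with $M$ unrestricted. The derivative of $m_{\theta,\ell}$ in the direction $(b,g)$, where $b\in\mathbb R^d$, is

$$\dot m_{\theta,\ell}[b,g]=b^\top z\{e^{\ell(r_\theta)}-\delta\ell'(r_\theta)\}+\delta g(r_\theta)-\int_{\bar\tau}^{r_\theta}g\,e^\ell,$$

up to a function of $u$. Write $\dot m_0$ for its value at the truth. Call a function *additive* if it is the sum of a function of $u$ and a function of $(v,z)$. Perturbations of $a$ and the $H_v$ generate the additive scores. Hence the efficient information $\mathcal I$ is given by

$$b^\top\mathcal I b=\inf P\{\dot m_0[b,g]+G\}^2,\tag{3.2}$$

where $g$ ranges over smooth functions and $G$ over additive functions in $L_2(P)$.

To attain this bound, we use a growing number of moment conditions, in the spirit of [2]. The hazard is handled by splines, as in the full-cohort estimator of Ding and Nan [6]. Split the sample into two parts of size $n_1=\lfloor n/\log n\rfloor$ and a third part containing the rest. Put $J=\lceil n^{1/5}\rceil$ and $\rho=n^{-1/2}$.

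*First part.* Compute $(\tilde\theta,\tilde\ell)$, and put $\tilde m=m_{\tilde\theta,\tilde\ell}$ and $W=W_{\tilde m}$. Let $B$ be $\sqrt J$ times the vector of cubic B-splines on $J$ equal subintervals of $\mathcal R$. Define the vector $S(x)$ by

$$\beta^\top S=\dot m_{\tilde\theta,\tilde\ell}[\beta_1,\beta_2^\top B],\qquad \beta=(\beta_1^\top,\beta_2^\top)^\top,\quad\beta_1\in\mathbb R^d .$$

Let $p_1,p_2,\ldots$ enumerate the monomials in $x$, scaled to be bounded by one. Put $\Phi=(S^\top,p_1,\ldots,p_J)^\top$.

*Second part.* Let $\hat\Pi_i$ be the average of $(W\,D\Phi)(X_i,X_j)$ over $j\ne i$. Put

$$\hat\Sigma=\operatorname*{ave}_i\hat\Pi_i\hat\Pi_i^\top,\qquad \hat\Gamma=\tfrac14\operatorname*{ave}_{i\ne j}\,(W\,D\Phi\,DS^\top)(X_i,X_j),$$
$$\hat\Omega=(\hat\Sigma+\rho\,\mathrm{Id})^{-1},\qquad \hat V=(\hat\Gamma^\top\hat\Omega\hat\Gamma+\rho\,\mathrm{Id})^{-1}.$$

*Third part.* Put $\hat\Psi=\frac12\operatorname*{ave}_{i\ne j}(W\,D\Phi)(X_i,X_j)$. Let $\hat\theta$ be $\tilde\theta$ plus the first $d$ coordinates of $\hat V\hat\Gamma^\top\hat\Omega\hat\Psi$.

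THEOREM 3.3. *Under Conditions (A)–(D), the matrix $\mathcal I$ is positive definite, and*

$$n^{1/2}(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\psi_{\rm eff}(X_i)+o_p(1)\rightsquigarrow N(0,\mathcal I^{-1}),$$

*where $\psi_{\rm eff}$ is the efficient influence function. Thus $\hat\theta$ is regular and efficient. The upper left $d\times d$ block of $\hat V$ converges in probability to $\mathcal I^{-1}$.*

REMARK. We do not assume that the infimum in (3.2) is attained, or that a least favorable direction is smooth. Identifiability and nonsingularity of the information are conclusions.

## 4. Examples

### 4.1. A binary exposure

The numerical study in [14] has a binary covariate, strata defined by a correlate, independent uniform censoring, and normal, logistic or extreme value errors. All three log hazards are smooth with positive derivative. Theorem 3.1 therefore applies on any window inside the support of $C$ that is long enough for Condition (B). It covers the value $\theta_0=0$ used there. Theorem 3.3 applies at interior points $\theta_0\ne0$.

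In this example identification is explicit. Let $o_\delta(y)$ be the log odds of $Z=1$ among sampled subjects of a given stratum with $(Y,\Delta)=(y,\delta)$. By (2.1),

$$o_1(y)-o_0(y)=\log\frac{\lambda_0(y-\theta_0)}{\lambda_0(y)},\qquad o_0'(y)=\lambda_0(y)-\lambda_0(y-\theta_0).$$

For $\theta_0\ne0$, it follows that $\lambda_0=o_0'/(1-e^{o_1-o_0})$ on $I$. Both group hazards are thus recovered, and $\theta_0$ is the shift between them. The formula involves a derivative and becomes $0/0$ at the null. Theorem 3.1 shows that neither feature slows the rate for $\theta_0$.

### 4.2. Sampling failures only

Suppose that $e$ is $N(0,\varsigma^2)$ and only failures are sampled. The density of $e$ at $y-\theta^\top z$ is $\exp(y\theta^\top z/\varsigma^2)$ times a function of $y$ and a function of $z$. The last two factors are absorbed by the selection rule and by $H_v$. Hence $(\theta,\varsigma^2)$ cannot be distinguished from $(k\theta,k\varsigma^2)$ for any $k>0$.

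### 4.3. Covariate-dependent censoring

Let $Z$ be binary. Given $Z$, let $\exp(T)$ and $\exp(C)$ be independent exponential variables with the same rate $k\exp(-\theta Z)$. Then (1.1) holds with $e$ independent of $(Z,C)$, as assumed in [14]. The log odds of $Z=1$ given $(Y,\Delta)=(y,\delta)$ equal a constant plus $2k(1-e^{-\theta})e^y$. The constant is absorbed by the law of $Z$. With unknown weights, only $k(1-e^{-\theta})$ is identified.

### 4.4. Regularity at the null

When $\theta_0=0$, the same $P$ arises from every admissible $\ell$, after adjusting $a$. The influence function $\psi$ of a regular asymptotically linear estimator would therefore satisfy

$$P[\psi Z^\top\{e^{\ell(Y)}-\Delta\ell'(Y)\}]=\mathrm{Id}$$

for all such $\ell$. Replacing $\ell$ by $\ell+1$ shows that the term containing $e^{\ell}$ vanishes. Replacing $\ell$ by $2\ell$ then gives a contradiction. So the null must be excluded from Theorem 3.3, although Theorem 3.1 holds there.

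## 5. Discussion

The information $\mathcal I$ is that of the complete cases in the window. Known weights or cohort records can add much to it, and Theorem 3.2 shows that doing without them is costly when events are rare. Our estimators use a prescribed smoothness class, and the initial minimization is not convex. We have not studied their numerical performance. We have also not treated selection on continuous phase-one covariates, or hazards that cross within the window.

## 6. Proofs

Functions are defined on $\mathcal X=I\times\{0,1\}\times\mathcal V\times\mathcal Z$ or on $\mathcal X^2$. In Sections 6.1 and 6.2, the constants in $\lesssim$ and $O(\cdot)$ depend only on the quantities listed in Theorem 3.1. In Section 6.3 they may also depend on $s$ and $P$.

### 6.1. Proof of Theorem 3.1

Let $\|G\|_*$ be the infimum of $\int(1+|\omega|)^{1/4}\,d|\mu|(\omega)$ over complex measures $\mu$ such that $G(x)=\int e^{i\omega^\top x}d\mu(\omega)$ on the domain of $G$. Norms of this type are used in [1]. Since $1+|\omega+\omega'|\le(1+|\omega|)(1+|\omega'|)$, for any signed measure $\mu$ on that domain we have

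$$\Big|\int G\,d\mu\Big|\le\|G\|_*\|\mu\|,\qquad \|G\mu\|\le\|G\|_*\|\mu\|,\qquad\|G_1G_2\|_*\le\|G_1\|_*\|G_2\|_*.\tag{6.1}$$

LEMMA 6.1. *Let $G(x)=\Xi\{g_1(w_1^\top x),\ldots,g_k(w_k^\top x)\}$, where $\Xi$ is infinitely differentiable and the $g_j$ are bounded and Lipschitz. Then $\|G\|_*$ is bounded in terms of $\Xi$, the domain, and upper bounds on the $|w_j|$ and $\|g_j\|_\infty+\operatorname{Lip}(g_j)$. In particular, $\|g(w^\top x)\|_*\lesssim\|g\|_\infty+\operatorname{Lip}(g)$ for bounded $w$.*

PROOF. Extend the $g_j$ to $\mathbb R$ with the same bounds. Multiply $\Xi\{g_1(t_1),\ldots,g_k(t_k)\}$ by a smooth cutoff that equals one on the relevant range of $(t_1,\ldots,t_k)$. The result $F$ has compact support and bounded mixed derivatives of order at most one in each variable. By Plancherel's theorem, $\int|\hat F|^2\prod_j(1+\omega_j^2)\,d\omega$ is bounded.

The function $(1+|\omega|)^{1/2}/(1+\omega^2)$ is integrable on $\mathbb R$, so the Cauchy–Schwarz inequality bounds $\int|\hat F|\prod_j(1+|\omega_j|)^{1/4}d\omega$. Fourier inversion at $t_j=w_j^\top x$ proves the first claim. The second follows by scaling. □

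Indicators of values of $\delta$ and $v$ are restrictions of Lipschitz functions. The lemma can therefore be applied separately for each such value.

LEMMA 6.2. *With conditional probability at least $1-e^{-b^2}$, we have $\|\Psi(m_{\tilde\theta,\tilde\ell})\|\lesssim b\sigma_n$.*

PROOF. All expectations are conditional on $\mathcal G$. The law $q(\cdot\mid u)$ is Lipschitz in $y$ in total variation, and $|y-Y_i|\le|I_i|$ on $I_i$. Hence $\|E\nu_n-\nu\|\lesssim\sigma_n^2\lesssim\sigma_n$.

The process $\omega\mapsto\int e^{i\omega^\top x}d(\nu_n-E\nu_n)$ vanishes at zero. By Hoeffding's inequality, its real and imaginary parts have sub-Gaussian increments with scale $O\{\sigma_n\min(1,|\omega-\omega'|)\}$. The entropy bound ([20], Corollary 2.2.8) shows that its expected supremum modulus over $|\omega|\le2^k$ is $O(\sigma_n\sqrt{k+1})$. Summing over $k\ge0$ with weights $2^{-k/4}$ gives $E\|\nu_n-E\nu_n\|\lesssim\sigma_n$.

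Changing $Z_i$ changes $\|\nu_n-E\nu_n\|$ by at most $2|I_i|$. The bounded differences inequality [13] now gives $\|\nu_n-\nu\|\lesssim b\sigma_n$ with the stated probability.

Both measures have mass $2|\mathcal V||I|$, so $\|\nu_n\otimes\nu_n-\nu\otimes\nu\|\lesssim\|\nu_n-\nu\|$. Lemma 6.1 gives $\|W_m\|_*\lesssim1$ uniformly over the parameter set, and $\sharp$ preserves $\|\cdot\|$. By (6.1),

$$\sup_m\|\Psi_n(m)-\Psi(m)\|\lesssim b\sigma_n.$$

The lemma follows from $\Psi(m_0)=0$ and the definition of $(\tilde\theta,\tilde\ell)$. □

As usual for minimum distance estimators [7], it remains to bound the parameter error by the population distance. The next lemma is the main step.

LEMMA 6.3. *Let $(\theta,\ell)\in\Theta\times\mathcal L(3,M)$ and $\|\Psi(m_{\theta,\ell})\|\le\epsilon$. Then*

$$|\theta_1-\theta_{01}|+|\theta_{01}|\,|\theta_2-\theta_{02}|\lesssim\epsilon/\gamma_0 .$$

PROOF. *Step 1: reduction to linear functionals.* Put $\xi=m_0-m_{\theta,\ell}$ and

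$$\xi_+=\xi(u,z)+\xi(u',z'),\qquad \xi_-=\xi(u,z')+\xi(u',z).$$

With respect to $Q_v\otimes Q_v$, the measure $\Psi(m_{\theta,\ell})$ has density $e^{-c_0(u)-c_0(u')}(e^{\xi_+}-e^{\xi_-})$. By Lemma 6.1, the function

$$e^{c_0(u)+c_0(u')}\frac{\xi_+-\xi_-}{e^{\xi_+}-e^{\xi_-}}$$

has bounded $*$-norm. Here and below, removable singularities are filled in by continuity. Multiply this function by $G(x)$ and integrate against $\Psi(m_{\theta,\ell})$. This gives

$$\Big|\int G\,\xi^\circ\,dQ\Big|\lesssim\epsilon\|G\|_*,\qquad \xi^\circ(x)=\frac1{2|I|}\int D\xi(x,x')\,dQ_v(x').\tag{6.2}$$

The difference $\xi-\xi^\circ$ is additive, and $\int\xi^\circ(u,z)\,dH_v(z)=0$ for each $u$.

Fix a stratum and write $H=H_v$. Put $t=\theta_0^\top z$, $\tilde t=\theta^\top z$ and $\vartheta=|\theta_{01}|$. Let $\bar t$ and $\bar z_1$ be the $H$-means of $t$ and $z_1$. Then $|t-\bar t|\lesssim\vartheta$ on the support of $H$. Define

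$$\zeta(y,z)=\ell_0(y-t)-\ell(y-\tilde t),\qquad\alpha(y)=\int\zeta(y,z)\,dH,\qquad\zeta^\circ=\zeta-\alpha .$$

The function $\xi^\circ(y,1,v,z)-\xi^\circ(y,0,v,z)$ has $H$-mean zero and differs from $\zeta$ by a function of $y$. It therefore equals $\zeta^\circ$. By (6.2),

$$\Big|\iint G\,\zeta^\circ\,dy\,dH\Big|\lesssim\epsilon\|G\|_*.\tag{6.3}$$

Note also that $\alpha-\{\ell_0(\bar\tau)-\ell(\bar\tau)\}$ has bounded $C^2$ norm.

*Step 2: censored subjects control $\alpha$.* Suppose that $\vartheta>0$, and put $\bar\epsilon=\epsilon/(\gamma_0\vartheta)$. We have the exact identity

$$-\partial_y\xi(y,0,v,z)=\lambda_0(y-t)-e^{\ell(y-\tilde t)}=\lambda_0(y-t)\{1-e^{-\alpha(y)}\}+N\zeta^\circ,\tag{6.4}$$

where $N=e^{\ell(y-\tilde t)}(e^{\zeta^\circ}-1)/\zeta^\circ$. The constants $\ell_0(\bar\tau)$ and $\ell(\bar\tau)$ cancel in $\zeta^\circ$, so Lemma 6.1 gives $\|N\|_*\lesssim1$.

Let $\psi(z)=-\theta_{01}^\top(z_1-\bar z_1)/\vartheta$ and $K(y)=\int\psi(z)\lambda_0(y-t)\,dH$. Then

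$$K(y)\ge\frac{\inf_{\mathcal R}\lambda_0'\cdot\operatorname{Var}_H(t)}{\vartheta}\gtrsim\gamma_0\vartheta,\qquad \|K\|_{C^2}\lesssim\gamma_0\vartheta.\tag{6.5}$$

For the second bound, subtract $\lambda_0(y-\bar t)$ inside the integral, and use the fact that $\lambda_0,\lambda_0',\lambda_0''$ have Lipschitz constants $O(\gamma_0)$.

Let $\chi\in C^2(I)$ vanish at both endpoints. The function $G=(1-\delta)\chi'(y)\psi(z)$, restricted to the stratum, is $Q$-orthogonal to additive functions. Insert it in (6.2), integrate by parts, and apply (6.4) and (6.3). The result is

$$\Big|\int\chi K(1-e^{-\alpha})\,dy\Big|\lesssim\epsilon\|\chi\|_{C^2}.$$

Take $\chi=\phi/K$ and use (6.5). For every $\phi\in C^2(I)$ that vanishes at the endpoints,

$$\Big|\int\phi\,(1-e^{-\alpha})\,dy\Big|\lesssim\bar\epsilon\,\|\phi\|_{C^2}.\tag{6.6}$$

Suppose that $\bar\epsilon\le c_1$, a sufficiently small constant. Taking $\phi$ to be a fixed probability density in (6.6) shows that $|1-e^{-\alpha}|\le1/2$ at some point. Hence $\|\alpha\|_{C^2}\lesssim1$. We may then replace $\phi$ in (6.6) by $\phi\alpha/(1-e^{-\alpha})$, and obtain

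$$\Big|\int\phi\,\alpha\,dy\Big|\lesssim\bar\epsilon\,\|\phi\|_{C^2}.\tag{6.7}$$

If $\bar\epsilon>c_1$, then (6.7) still holds whenever $\int\phi=0$, because $\alpha$ has bounded oscillation.

*Step 3: the factor $1/\vartheta$ cancels.* Fix a smooth probability density $\varphi$ with compact support in $(\tau_0+L,\tau_1-L)$. For $|b|\le2L$, put $\bar\ell(b)=\int\varphi(r)\ell(r+b)\,dr$. Then $1/M\le\bar\ell'\le M$.

Let $w$ be a unit vector with $\theta_1-\theta_{01}=|\theta_1-\theta_{01}|w$. Take $G=\varphi(y-t)\,w^\top(z_1-\bar z_1)$. Substituting $r=y-t$ gives

$$\iint G\zeta\,dy\,dH=-\operatorname{Cov}_H\{w^\top z_1,\bar\ell(t-\tilde t)\}\ge M^{-2}|\theta_1-\theta_{01}|,$$

since $t-\tilde t$ is a constant minus $|\theta_1-\theta_{01}|w^\top z_1$ within the stratum. By (6.3), the left side equals $\int\phi\alpha\,dy+O(\epsilon)$, where

$$\phi(y)=\int w^\top(z_1-\bar z_1)\{\varphi(y-t)-\varphi(y-\bar t)\}\,dH .$$

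This function vanishes at the endpoints of $I$, has integral zero, and satisfies $\|\phi\|_{C^2}\lesssim\vartheta$. If $\vartheta=0$, it is identically zero. Otherwise (6.7) gives $|\int\phi\alpha|\lesssim\bar\epsilon\vartheta=\epsilon/\gamma_0$. Since $\gamma_0\le e^M$, in both cases $|\theta_1-\theta_{01}|\lesssim\epsilon/\gamma_0$.

*Step 4: comparison of strata.* It remains to show that $|\theta_2-\theta_{02}|\lesssim\bar\epsilon$ when $\vartheta>0$. As $\Theta$ is bounded, we may assume that $\bar\epsilon\le c_1$. Take $G=\varphi(y-t)$. By (6.3) and (6.7), in every stratum,

$$\int\bar\ell(t-\tilde t)\,dH_v=\int\varphi\,\ell_0+O(\bar\epsilon).$$

Let $b_v$ be the $H_v$-mean of $t-\tilde t$. By Step 3, the left side is $\bar\ell(b_v)+O(\bar\epsilon)$, and $b_v=(\theta_{02}-\theta_2)^\top z_2(v)+O(\bar\epsilon)$. Since $\bar\ell'\ge1/M$,

$$|(\theta_2-\theta_{02})^\top\{z_2(v)-z_2(v')\}|\lesssim\bar\epsilon\quad\text{for all }v,v'.$$

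The differences $z_2(v)-z_2(v')$ span the space by Condition (B). □

Lemmas 6.2 and 6.3 together prove Theorem 3.1.

### 6.2. Proof of Theorem 3.2

Suppose that two choices of $m$ differ by a function of $u$ plus a function bounded by $\epsilon$. By Hoeffding's lemma, the Kullback–Leibler divergence between the corresponding laws (2.1) is at most $\epsilon^2/2$. If $n\epsilon^2\le1$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. Under one of the two laws, any estimator then misses by at least half the parameter separation with probability at least $1/4$.

For the first claim, fix a small $\theta_*$ with $\theta_{*1}\ne0$. For $k\in[1,2]$, take $\theta=k\theta_*$ and $\ell(r)=\log\gamma+(r-\bar\tau)/k$. These parameters are admissible, and

$$m_{\theta,\ell}=\delta(y-\bar\tau)/k-\delta\theta_*^\top z-\gamma k\{e^{(y-\bar\tau)/k-\theta_*^\top z}-1\}.$$

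The first term depends only on $u$, and the second does not depend on $k$. The third has derivative $O(\gamma)$ in $k$. Compare $k=1$ with $k=1+c_2\min\{1,1/(\gamma\sqrt n)\}$, for a small constant $c_2$.

For the second claim, take $\ell(r)=\log\gamma+r-\bar\tau$. Changing $\theta_2$ from $0$ to $b$ changes $m$ by a function of $u$ plus

$$\gamma e^{y-\bar\tau}(1-e^{-b^\top z_2(v)})(e^{-\theta_{01}^\top z_1}-1)=O(\gamma|b||\theta_{01}|).$$

Take $|b|=c_2\min\{1,1/(\gamma|\theta_{01}|\sqrt n)\}$. □

### 6.3. Proof of Theorem 3.3

We first obtain a rate for the hazard. Let $\mathcal R_*=[\tau_0-t_+,\tau_1-t_-]$ be the range of the true residuals.

LEMMA 6.4. *Let $(\theta,\ell)\in\Theta\times\mathcal L(s,M)$ and $\|\Psi(m_{\theta,\ell})\|\le\epsilon$, with $\epsilon$ sufficiently small. Put $h=\epsilon^{1/(s+\kappa+3)}$. There is a function $g$ on $\mathcal R$ that agrees with $\ell_0-\ell$ within distance $h$ of $\mathcal R_*$ and satisfies $\|g^{(j)}\|_\infty\lesssim h^{s-j}$ for $0\le j\le s$.*

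PROOF. Lemma 6.3 gives $|\theta-\theta_0|\lesssim\epsilon$. Also, (6.7) holds with $\bar\epsilon\lesssim\epsilon$ and without the restriction $\int\phi=0$. Choose smooth functions $\varphi_0,\ldots,\varphi_{s-1}$ with compact support in $(0,1)$ such that $\int\varphi_j(r)r^k\,dr=1(j=k)$ for $0\le k<s$.

Let $r_1\in[\tau_0-t_++h,\bar\tau]$, and put $\varphi(r)=\varphi_j\{(r-r_1)/h\}$ and $\psi(t)=(1-|t-t_+|/h)_+$. By Condition (D), some stratum has $\int\psi\,dH_v\gtrsim h^\kappa$. For $t\le t_+$ with $\psi(t)>0$, the function $\varphi(\cdot-t)$ is supported in $I$.

The function $G=\varphi(y-t)\psi(t)$ satisfies $\|G\|_*\lesssim h^{-2}$ and $\|\int G\,dH_v\|_{C^2}\lesssim h^{-2}$. By (6.3) and (6.7), $|\iint G\zeta\,dy\,dH_v|\lesssim\epsilon h^{-2}$. Since $\zeta=(\ell_0-\ell)(y-t)+O(\epsilon)$,

$$\Big|\int\varphi\,(\ell_0-\ell)\Big|\lesssim\epsilon h^{-2-\kappa}=h^{s+1}.$$

By Taylor's formula, this integral is $h^{j+1}(\ell_0-\ell)^{(j)}(r_1)/j!+O(h^{s+1})$. Hence $|(\ell_0-\ell)^{(j)}(r_1)|\lesssim h^{s-j}$.

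The same argument with $t_-$ covers $r_1\in[\bar\tau,\tau_1-t_--2h]$. Taylor's formula extends the bounds to all points of $\mathcal R$ within $2h$ of $\mathcal R_*$. Multiplying $\ell_0-\ell$ by a smooth cutoff at scale $h$ gives $g$. □

*The initial estimator.* Under Condition (D), the spacings of the $Y_i$ in each group are bounded by a constant times uniform spacings. For $k$ uniform points, the expected sum of squared spacings is $2/(k+2)$. Hence $\sigma_{n_1}=O_p(n_1^{-1/2})$.

Put $\epsilon_n=n^{-1/2}\log n$. By Lemma 6.2, $\|\Psi(\tilde m)\|\le\epsilon_n$ with probability tending to one. We condition on the first part of the sample and work on this event. All the bounds below are uniform on it.

Let $\xi=m_0-\tilde m$, and let $g_n$ be the function given by Lemma 6.4. Since $s>\kappa+3$,

$$|\tilde\theta-\theta_0|\lesssim\epsilon_n,\qquad\|g_n\|_\infty+\|\xi\|_\infty=o(n^{-1/4}),\qquad\epsilon_n\|g_n'\|_\infty=o(n^{-1/2}).\tag{6.8}$$

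Suprema of functions of $x$ are now taken over the support of $P$.

We use the following standard spline bounds [5]:

$$|B|^2\lesssim J,\qquad\|\beta_2^\top B\|_{L_2(\mathcal R)}\asymp|\beta_2|,\qquad\|\beta_2^\top B'\|_{L_2(\mathcal R)}\lesssim J|\beta_2|.$$

In addition, each $g\in W^{4,\infty}(\mathcal R)$ has a spline approximation with uniform error $O(J^{-4}\|g^{(4)}\|_\infty)$.

Let $\beta_n$ consist of $\theta_0-\tilde\theta$ and the coefficients of such an approximation to $g_n$. Taylor expansion gives

$$\|D\xi-\beta_n^\top DS\|_\infty\lesssim\epsilon_n^2+\epsilon_n\|g_n'\|_\infty+\|g_n\|_\infty^2+J^{-4}.$$

Therefore

$$\|D\xi-\beta_n^\top DS\|_\infty=o(n^{-1/2}),\qquad|\beta_n|+\|\beta_n^\top S\|_\infty=o(n^{-1/4}).\tag{6.9}$$

*Positivity of the information.* Write $P^2=P\otimes P$, and let $\|\cdot\|_2$ be the $L_2(P)$ norm. Put $W_0=W_{m_0}$ and define

$$\langle G_1,G_2\rangle=\tfrac14P^2(W_0\,DG_1\,DG_2),\qquad\|G\|_D^2=\langle G,G\rangle,$$
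$$\mathcal AG(x)=\int(W_0\,DG)(x,x')\,dP(x').$$

In stratum $v$, the measure $e^{-m_0}P=aQ$ is a product measure, with total mass $k_v$, say. Thus $\mathcal AG$ is $k_ve^{-m_0}$ times the residual of $G$ after projection on the additive functions in $L_2(aQ)$. This has three consequences.

* We have $P\{(\mathcal AG_1)G_2\}=\langle G_1,G_2\rangle$.
* Both $\|G\|_D$ and $\|\mathcal AG\|_2$ are equivalent to the $L_2(P)$ distance from $G$ to the additive functions.
* The operator $\mathcal A$ maps $L_2(P)$ boundedly onto the orthogonal complement of the additive functions. Indeed, $\psi=\mathcal A(e^{m_0}\psi/k_v)$ for every $\psi$ in that complement.

The density formula in Step 1 of Lemma 6.3 gives $\|\Psi(m)\|\lesssim\|m-m_0\|_D$. For smooth $g$ and small $h$, apply that lemma to $(\theta_0+hb,\ell_0+hg)$, with $2M$ in place of $M$. Dividing by $h$ and letting $h\downarrow0$ gives

$$|b|\lesssim\|\dot m_0[b,g]\|_D.\tag{6.10}$$

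The constant does not depend on $g$, so (6.10) extends to continuous $g$ by approximation. In particular, $\mathcal I$ is positive definite.

Fix a unit vector $w\in\mathbb R^d$ and put $\psi^*=w^\top\psi_{\rm eff}$. By the usual characterization ([19], Chapter 25), $\psi^*$ lies in the closed span of the $\dot m_0[b,g]$ and the additive functions. It is orthogonal to the additive functions, and

$$P(\psi^*\dot m_0[b,g])=w^\top b,\qquad\|\psi^*\|_2^2=w^\top\mathcal I^{-1}w.\tag{6.11}$$

*The empirical matrices.* Define

$$|c|_\rho^2=\|c^\top\Phi\|_D^2+\rho|c|^2,\qquad|\beta|_\rho^2=\|\beta^\top S\|_D^2+\rho|\beta|^2.$$

Put $\Gamma=\frac14P^2(W\,D\Phi\,DS^\top)$ and $\Pi(x)=\int(W\,D\Phi)(x,x')\,dP(x')$.

LEMMA 6.5. *Uniformly in $c$ and $\beta$,*

$$c^\top\hat\Gamma\beta=\langle c^\top\Phi,\beta^\top S\rangle+o_p(1)|c|_\rho|\beta|_\rho,\tag{6.12}$$
$$c^\top\hat\Sigma c=\|\mathcal A(c^\top\Phi)\|_2^2+o_p(1)|c|_\rho^2,\tag{6.13}$$
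$$c^\top(\hat\Gamma-\Gamma)\beta_n=o_p(n^{-1/2})|c|_\rho.\tag{6.14}$$

PROOF. Let $A$ be the matrix of the quadratic form $|c|_\rho^2$, and put $\Upsilon=A^{-1/2}W\,D\Phi$. Within strata, $W$ and $W_0$ are bounded above and away from zero. Both the dimension of $\Phi$ and $|\Phi|^2$ are $O(J)$. Hence

$$P^2|\Upsilon|^2\lesssim J,\qquad|\Upsilon|^2\lesssim J/\rho,\qquad P^2|\Upsilon|^4\lesssim J^2/\rho.$$

The variance of a U-statistic of order two is at most $2/n_1$ times the second moment of its kernel. Therefore $A^{-1/2}\{\operatorname{ave}W\,D\Phi\,D\Phi^\top\}A^{-1/2}$ differs from its mean by a matrix whose expected squared Frobenius norm is $O\{J^2/(\rho n_1)\}=o(1)$. Also, $|W-W_0|\lesssim\|\xi\|_\infty W_0$. Since $S$ is a subvector of $\Phi$, this proves (6.12).

The same moment bound applies to the average of $A^{-1/2}\Pi(X_i)\Pi(X_i)^\top A^{-1/2}$. Furthermore, $E|A^{-1/2}\{\hat\Pi_i-\Pi(X_i)\}|^2\lesssim J/n_1$, and

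$$\|c^\top\Pi-\mathcal A(c^\top\Phi)\|_2\lesssim\|\xi\|_\infty|c|_\rho.\tag{6.15}$$

These facts prove (6.13). Finally, by (6.9),

$$E|A^{-1/2}(\hat\Gamma-\Gamma)\beta_n|^2\lesssim\|\beta_n^\top S\|_\infty^2\,J/n_1=o(1/n),$$

which proves (6.14). □

*A variational form of the estimator.* Let $\bar w=(w^\top,0)^\top$ have the dimension of $S$, and put

$$\mathcal O(c)=c^\top\hat\Sigma c+\rho|c|^2+\rho^{-1}|\hat\Gamma^\top c-\bar w|^2 .$$

The normal equations show that the minimizer is $\hat c=\hat\Omega\hat\Gamma\hat V\bar w$. Consequently,

$$w^\top(\hat\theta-\tilde\theta)=\hat c^\top\hat\Psi,\qquad\mathcal O(\hat c)=\bar w^\top\hat V\bar w .$$

We claim that

$$\mathcal O(\hat c)\le\|\psi^*\|_2^2+o_p(1).\tag{6.16}$$

Define $S_0$ as $S$, but at $(\theta_0,\ell_0)$. The density of $P$ with respect to $Q$ is bounded. So (6.8) and the spline bounds give

$$\|\beta^\top(S-S_0)\|_2\lesssim o(1)|\beta_1|+(J\epsilon_n+\|g_n\|_\infty)|\beta_2|=o(1)(|\beta_1|+\sqrt\rho\,|\beta_2|).$$

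By (6.10), $|\beta_1|\lesssim\|\beta^\top S_0\|_D$. Combining these two bounds yields

$$\|\beta^\top S_0\|_D\lesssim|\beta|_\rho,\qquad\|\beta^\top(S-S_0)\|_2=o(1)|\beta|_\rho.\tag{6.17}$$

Fix $\eta\in(0,1)$. Polynomials are dense in $L_2(P)$, so some polynomial $G$ satisfies $\|\mathcal AG-\psi^*\|_2\le\eta$. For large $n$, we can write $G=c_G^\top\Phi$, with $|c_G|$ not depending on $n$. The function $\mathcal AG-\psi^*$ is orthogonal to the additive functions. By (6.11),

$$|\langle G,\beta^\top S_0\rangle-\bar w^\top\beta|=|P\{(\mathcal AG-\psi^*)\beta^\top S_0\}|\lesssim\eta\|\beta^\top S_0\|_D.$$

Put $f=\hat\Gamma^\top c_G-\bar w$. By (6.12) and (6.17), with probability tending to one, $|f^\top\beta|\lesssim\eta|\beta|_\rho$ for all $\beta$.

Let $\hat\Gamma_S$ be the positive semidefinite block of $\hat\Gamma$ formed by the rows belonging to $S$. Put $\beta^\dagger=(\hat\Gamma_S+\rho\,\mathrm{Id})^{-1}f$. By (6.12),

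$$\{1+o_p(1)\}|\beta^\dagger|_\rho^2=f^\top\beta^\dagger\lesssim\eta|\beta^\dagger|_\rho,$$

so $|\beta^\dagger|_\rho\lesssim\eta$. The vector $c=c_G-(\beta^{\dagger\top},0)^\top$ satisfies $\hat\Gamma^\top c-\bar w=\rho\beta^\dagger$. The last term of $\mathcal O(c)$ is therefore $\rho|\beta^\dagger|^2=O(\eta^2)$. By (6.13), the first two terms total at most $\|\psi^*\|_2^2+O(\eta)+o_p(1)$. The constants do not depend on $\eta$, and (6.16) follows.

*Convergence of the influence function.* Put $\hat\psi=\mathcal A(\hat c^\top\Phi)$. By (6.13) and (6.16),

$$|\hat c|_\rho=O_p(1),\qquad|\hat\Gamma^\top\hat c-\bar w|=O_p(n^{-1/4}),\qquad\|\hat\psi\|_2^2\le\mathcal O(\hat c)+o_p(1).\tag{6.18}$$

Fix $b$ and a smooth $g$. Let $\beta$ consist of $b$ and the coefficients of the spline approximation to $g$. Then $|\beta|=O(1)$, and $\beta^\top S\to\dot m_0[b,g]$ uniformly. By (6.12) and (6.18),

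$$P(\hat\psi\,\dot m_0[b,g])=\hat c^\top\hat\Gamma\beta+o_p(1)=w^\top b+o_p(1).$$

Also, $\hat\psi$ is orthogonal to the additive functions, and $\|\hat\psi\|_2=O_p(1)$. Approximating $\psi^*$ by sums of scores and additive functions, and using (6.11), gives $P(\hat\psi\psi^*)\to\|\psi^*\|_2^2$ in probability. Together with (6.16) and (6.18), this yields

$$\|\hat\psi-\psi^*\|_2=o_p(1),\qquad\bar w^\top\hat V\bar w=w^\top\mathcal I^{-1}w+o_p(1).\tag{6.19}$$

*The expansion.* Now condition on the first two parts of the sample. Within a stratum, $WP^2=e^{\xi_+}(aQ\otimes aQ)$. Exchanging $z$ and $z'$ preserves $aQ\otimes aQ$, changes the sign of $D\Phi$, and interchanges $\xi_+$ and $\xi_-$. Hence

$$E\hat\Psi=\tfrac14P^2\{W\,D\Phi\,(1-e^{-D\xi})\}.$$

By (6.8) and (6.9), $1-e^{-D\xi}=\beta_n^\top DS+o(n^{-1/2})$ uniformly. Using (6.14), (6.18) and $|\beta_n|=o(n^{-1/4})$, we obtain

$$\hat c^\top E\hat\Psi=\hat c^\top\hat\Gamma\beta_n+o_p(n^{-1/2})=w^\top(\theta_0-\tilde\theta)+o_p(n^{-1/2}).$$

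The kernel of the U-statistic $\hat c^\top\hat\Psi$ has second moment $O_p(1)$. Let $\mathbb P_3$ be the empirical measure of the third part. The Hoeffding decomposition, (6.15) and (6.19) give

$$\hat c^\top(\hat\Psi-E\hat\Psi)=(\mathbb P_3-P)\hat c^\top\Pi+O_p(n^{-1})=\mathbb P_3\psi^*+o_p(n^{-1/2}).$$

Adding the last two displays shows that $w^\top(\hat\theta-\theta_0)=\mathbb P_3\psi^*+o_p(n^{-1/2})$. The third part omits only $o(n)$ observations, so $\mathbb P_3$ may be replaced by the empirical measure of the whole sample.

Since $w$ was arbitrary, this proves the expansion, and (6.19) proves consistency of the variance estimator. Regularity and efficiency follow from Lemma 25.23 of [19]. □
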